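# A constant approximation for the most profitable 2-edge-connected subgraph within a budget

Claude

*Autonomous unpublished manuscript*

## Abstract

*We give a deterministic constant-factor approximation for finding, in an undirected graph with non-negative edge costs and vertex profits, a 2-edge-connected subgraph of maximum profit whose cost is within a given budget. The budget is never exceeded. We also approximate the minimum 2-edge-connected subgraph on at least $k$ vertices that contains two prescribed vertices, in a strong sense: the constant multiplies only the amount by which the optimum exceeds the cost of joining these two vertices.*

## 1. Introduction

Let $G=(V,E)$ be an undirected graph, possibly with parallel edges, with non-negative integer edge costs $c$ and vertex profits $p$. We call a 2-edge-connected subgraph a *network*; a single vertex counts as one. The *budget problem* asks for a network of cost at most $B$ whose vertices have maximum total profit. The *quota problem* asks for a cheapest network of profit at least $Q$. With unit profits, this is the minimum $k$-tree problem for a solution that must survive the loss of any edge.

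For trees, a constant guarantee was first obtained in [3]. Garg lowered it to 3 [7] and then to 2 [8], and it has recently dropped below 2 [19]. For networks, the quota problem with unit profits was introduced by Lau et al. [13], and its guarantee has gone from $O(\log n\log k)$ [5, 13] to a single logarithm [12]. For the budget problem, Chekuri and Korula [5] collect an $\Omega(1/\log^2 n)$ fraction of the optimum profit while exceeding the budget by a constant factor; see also [14]. In this paper we collect a constant fraction and stay within the budget (Theorem 5.3).

Garg's analysis [7] rests on two lower bounds, a linear program and the distance of the farthest vertex from the root. We show that their analogues determine the optimum of the quota problem up to a constant (Theorem 4.1). This requires a rounding with the Lagrangian property that [9] provides for trees. Chekuri and Korula identified the lack of this property as the obstacle to a constant guarantee.

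A strict budget needs more, since reaching the farthest vertex may use nearly all of it. We show that this distance can be paid with coefficient one. Suppose the network must contain $r$ and $t$, and two edge-disjoint paths between them cost at least $D$. We meet the quota at cost $D+O(\mathrm{OPT}-D)$, in time polynomial in the input size and $Q$ (Theorem 5.2). The idea of approximating such an excess comes from work on orienteering [1, 2].

Our constants are very large, and we have not tried to reduce them. Our results concern edge-connectivity only, whereas [5, 14] also treat vertex-connectivity.

Section 2 describes the lower bounds and Section 3 the rounding. Section 4 applies them to the quota problem, and Section 5 solves the budget problem. Section 6 shows that for three edge-disjoint paths the same lower bounds can be off by a factor $\Omega(\log n)$.

## 2. The Lower Bounds

We solve the rooted versions, in which the network must contain a given vertex $r$. Trying every root gives the unrooted versions. We write $\delta(S)$ for the set of edges leaving $S$, and $a^+=\max(a,0)$. A walk is *one-way* if it uses no edge in both directions. The following facts are immediate from considering cuts.

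1. The union of two networks with a common vertex is a network.
2. Let $N$ be a network and $X\subseteq V(N)$. Adding to $N$ the edges of a network of $G/X$ through the contracted vertex gives a network.
3. Adding to a network $N$ a one-way walk with both ends in $N$ gives a network.

Every network has a nowhere-zero 6-flow [16], and one can be found in polynomial time [18]. Hence every network has a closed one-way walk that uses each of its edges between one and five times. We call it a *tour* of the network. The use of such flows for pruning is due to Lau et al. [13].

Let $N(u,v)$ be a fixed cheapest union of two edge-disjoint paths between $u$ and $v$, and let $d(u,v)$ be its cost. This is also the least cost of a network containing $u$ and $v$, so $d$ satisfies the triangle inequality. **Throughout, distance refers to $d$.** Every vertex of $N(u,v)$ is within distance $d(u,v)$ of $u$.

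Our first lower bound for the quota problem is the largest distance $D$ from $r$ to a vertex of the optimum. As in [7], we try every value of $D$ and delete the vertices that are farther away. The remaining graph is 2-edge-connected, and distances from $r$ are unchanged.

Our second lower bound is the minimum of $c\cdot x$ subject to $p\cdot y\ge Q$ and

$$\begin{array}{ll}
x(\delta(S))\ge 2y_v & (v\in S\subseteq V-r),\\
x(\delta(S)-e)\ge x_e & (S\subseteq V,\ e\in\delta(S)),\\
x\ge0,\quad 0\le y\le1,\quad y_r=1. &
\end{array}$$

We call $(x,y)$ *feasible* if it satisfies the displayed constraints. The incidence vectors of a rooted network are feasible, and the constraints can be separated by minimum cut computations. By Seymour's theorem [15], a vector $x\ge0$ satisfies the second family exactly when it is a non-negative combination of incidence vectors of circuits. Such a combination can be found in polynomial time [10].

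We also use Jain's theorem [11]. Suppose some pairs of vertices are given, and $z\in[0,1]^E$ has value at least 2 on every cut separating a pair. Then one can find in polynomial time a subgraph of cost at most $2\,c\cdot z$ in which every pair has two edge-disjoint paths.

**Claim 2.1** *The conclusion of Jain's theorem still holds if, instead of $z\le1$, we assume that $z$ is a non-negative combination of incidence vectors of networks.*

Proof: We have $z(\delta(S)-e)\ge z(\delta(S))/2$ for every edge $e$. Truncate the entries of $z$ at 1, and consider a cut that had value at least 2. If none of its edges is truncated, or at least two are, it still has value at least 2. If exactly one is truncated, the others contribute at least 1. ■

## 3. The Basic Algorithm

In this section $G$ is 2-edge-connected and its costs are positive integers, so distinct vertices are at distance at least 2. We round a feasible $(x,y)$.

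If all non-zero $y_v$ were equal, Jain's theorem would suffice. Treating each order of magnitude of $y$ separately loses a logarithm, because all of them may rely on the same edges. We therefore first convert $x$ into a weighted family of networks that passes near every vertex at every scale. The cost of this family can be divided among the orders of magnitude.

### 3.1. Cutting circuits into pieces

The two ends of a cheap edge can be very far apart. Nevertheless, distance varies little along a whole network. The proof uses the labels of Suurballe and Tarjan [17].

**Lemma 3.1** *For any positive real costs $c$ and any vertex $u$, the function $f=d(u,\cdot)$ satisfies $\sum_{ab\in W}|f(a)-f(b)|\le10\,c(W)$ for every network $W$.*

Proof: Let $T$ be an ordinary shortest path tree rooted at $u$. Let $T_v$ be its path to $v$ and $h(v)$ the cost of this path. Replace each edge by two opposite arcs, and give $(a,b)$ the length $c_{ab}+h(a)-h(b)$, which lies in $[0,2c_{ab}]$. Obtain $G_v$ by deleting the downward arcs of $T_v$ and giving its upward arcs length zero. Let $g(v)$ be the length of a shortest path from $u$ to $v$ in $G_v$. Computing a minimum cost flow by successive shortest paths shows that $f=2h+g$.

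Suppose $(a,b)$ is not a downward arc of $T$, and $w$ lies on the tree path $P$ between $a$ and $b$. Then

$$g(b)\le g(w)+2c_{ab}.\tag{1}$$

To see this, follow a shortest path to $w$ in $G_w$ until it first meets $P$. The graphs $G_w$ and $G_b$ differ only on edges of $P$, so this prefix has the same length in $G_b$. Continue along $P$ to $a$. This goes upward only on $T_b$ and downward only off $T_b$, so it has length zero. Finish with $(a,b)$.

Fix $\tau\ge0$, and let $X$ be a component of the subgraph of $T$ induced by $\{v:g(v)>\tau\}$. Either none or at least two edges of $W$ leave $X$, and at most one of them is the tree edge from $X$ to its parent. Any other such edge $ab$, with $b\in X$, has a vertex $w$ with $g(w)\le\tau$ on its tree path. By (1), $g(b)-2c_{ab}\le\tau<g(b)$.

So the number of edges of $W$ leaving $\{g>\tau\}$ is at most twice the number of arcs $(a,b)$ of $W$ that satisfy this last condition. Integrating over $\tau$ shows that $g$ varies by at most $8c(W)$ along $W$. The function $2h$ varies by at most $2c(W)$. ■

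A long circuit may return to the same neighbourhood many times. The next lemma removes this behaviour.

**Lemma 3.2** *The edges of a circuit $C$ can be partitioned in polynomial time into sets $E_i$, contained in networks $W_i$ with $\sum_i c(W_i)\le3c(C)$, so that the following holds for every $i$, every vertex $u$ and every $\rho>0$. With at most four exceptions, the edges of $E_i$ having an end at distance less than $\rho/2$ from $u$ lie in one network of cost at most $3\rho$.*

Proof: Write $C$ as a chain of links that begins and ends at the same vertex. A link is either an edge of $C$, with its cost as length, or a shortcut $ab$ of length $d(a,b)$, which stands for $N(a,b)$. Initially there are no shortcuts. A subchain $A$ from $a$ to $b$, together with $N(a,b)$, forms a network of cost at most $\mathrm{len}(A)+d(a,b)$. We call this network the closure of $A$.

Call $A$ *loose* if one of its links is an edge of $C$ and $\mathrm{len}(A)\ge2d(a,b)$. As long as an edge link remains, the whole chain is loose. Take a minimal loose subchain $A$, output its edge links as $E_i$ and its closure as $W_i$, and replace $A$ by a shortcut. The chain becomes shorter by at least $\mathrm{len}(A)/2$, while $c(W_i)\le\frac32\mathrm{len}(A)$. This proves the cost bound.

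Let $A'$ run between the first and last interior vertices of $A$ at distance less than $\rho/2$ from $u$, if there are any. It is not loose. So either it has no edge link, or its closure costs less than $3\rho$. The only possible exceptions are the two links adjoining $A'$ and the two end links of $A$. ■

We apply the lemma to every circuit in a decomposition of $x$. We call the resulting networks $W_i$ *pieces*, and give each the coefficient $\mu_i$ of its circuit. Thus

$$x_e=\sum_{i:\,e\in E_i}\mu_i,\qquad \sum_i\mu_i\,c(W_i)\le3\,c\cdot x .$$

### 3.2. Covering every scale

An *item* is a network $W$ together with a *size* $\ell\ge c(W)$. Let $\beta=96\cdot1200$.

**Lemma 3.3** *In polynomial time we can find items, with sizes in $\{1,2,4,\dots\}$ and weights $\nu\ge0$, such that $\sum\nu\ell\le\beta\,c\cdot x$ and the following holds. For every vertex $v$ and every $t$ with $1\le t\le d(r,v)$, the items of size at least $t$ that come within distance $t$ of $v$ have total weight at least $y_v$.*

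Proof: We may assume $c\cdot x>0$. Let $\rho_s=4^s/8$ for $s=0,1,\dots$, up to the first value that is at least $c(E)$. For each scale $s$, scan the vertices in non-increasing order of $y$, beginning with $r$. Keep a vertex if it is farther than $4\rho_s$ from all those already kept. Each kept vertex $u\ne r$ defines a *site* $b=(u,s)$.

The *region* $R_b$ consists of the ball of radius $\rho_s$ around $u$ and all regions of smaller scale that meet this ball. Let $E_b$ be the set of edges with both ends in $R_b$. Induction on $s$ gives two properties.

- Every vertex of $R_b$ is joined to $u$ by a network inside $R_b$ of cost at most $\rho_s+4\rho_{s-1}=2\rho_s$. In particular, regions of the same scale are disjoint.
- A region that meets a region of larger scale is contained in it.

An item *serves* $b$ if it meets $R_b$ and has size at least $\rho_s/2$. Consider the linear program that minimizes $\sum\nu\ell$ so that each site $(u,s)$ is served with weight at least $y_u$. Its dual assigns potentials $\pi_b\ge0$ to the sites and maximizes $\sum_b\pi_by_u$. It requires that the sites served by an item have total potential at most the size of the item.

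We show that, given potentials of value at least $1200\,c\cdot x$, we can find a violated item. The ellipsoid method [10] then produces polynomially many items on which the primal has value at most $1200\,c\cdot x$, as in [4].

First test the items $(\{u\},\rho_s/2)$. If none is violated, then $\pi_b\le\rho_s/2$ for all sites. Put $c_{-1}=c$, and obtain $c_s$ from $c_{s-1}$ by multiplying the costs in $E_b$ by $1-\pi_b/(16\rho_s)$, for each site $b$ of scale $s$. Let $d_s$ be the distance under $c_s$. Next test all pieces. Finally, for each $s$ and each pair of vertices, test a $c_s$-cheapest union of two edge-disjoint paths between them. In these tests the size of a network is its original cost. Suppose no test finds a violation.

*Distances shrink by at most half.* We claim that

$$d_s(v,w)\ge d(v,w)/2\quad\text{whenever}\quad d(v,w)\ge\rho_s/2.\tag{2}$$

Let $J$ be the network tested for $v,w$ and $s$. Let $b$ be a site of scale $j\le s$ whose region meets $J$. From each of the two paths, delete the part between its first and last vertices in $R_b$. Join these at most four vertices to the centre of $b$ by networks inside $R_b$, of total original cost at most $8\rho_j$. The result still has two edge-disjoint paths between $v$ and $w$. Hence the deleted edges cost no more under $c_s$ than the added ones.

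All edges of $E_b$ are multiplied by the same factor in passing from $c_{j-1}$ to $c_s$. It follows that $c_{j-1}(J\cap E_b)\le8\rho_j$, so $b$ lowers the cost of $J$ by at most $\pi_b/2$. Since $c(J)\ge\rho_s/2$, the network $J$ serves all these sites. The total reduction is therefore at most $c(J)/2$, which proves (2).

*Each site is paid for by pieces.* Fix $b=(u,s)$, write $\rho=\rho_s$, and let $f=\min(d_{s-1}(u,\cdot),\rho/4)$. By (2), or trivially if $s=0$, we have $f=\rho/4$ at every vertex at distance at least $\rho/2$ from $u$. This includes $r$. Integrating the cut constraints over the level sets of $f$ gives

$$y_u\,\rho/2\le\sum_i\mu_i\sum_{vw\in E_i}|f(v)-f(w)|.$$

A piece contributes only if it has a vertex at distance less than $\rho/2$ from $u$. If it costs less than $\rho/2$, it lies inside $R_b$, and by Lemma 3.1 its inner sum is at most $10\,c_{s-1}(W_i\cap E_b)$. Otherwise it serves $b$, and by Lemmas 3.1 and 3.2 its inner sum is at most $30\rho+4\cdot\rho/4$. Multiplying by $2\pi_b/\rho$, we obtain

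$$\pi_by_u\le320\sum_i\mu_i\,\frac{\pi_b}{16\rho}\,c_{s-1}(W_i\cap E_b)+62\sum_{i:\,W_i\text{ serves }b}\mu_i\pi_b .$$

Now sum over the sites. The first term collects the successive reductions in the cost of $W_i$, which total at most $c(W_i)$. In the second term, the potentials served by $W_i$ also total at most $c(W_i)$. So the value of $\pi$ is at most $382\cdot3\,c\cdot x<1200\,c\cdot x$. This shows that some test finds a violation, and we obtain the primal solution.

Given $v$ and $t$, take the largest $s$ with $6\rho_s\le t$. Some vertex $u$ kept at scale $s$ has $d(u,v)\le4\rho_s$ and $y_u\ge y_v$, and it is not $r$. The items serving $(u,s)$ come within distance $6\rho_s\le t$ of $v$ and have size at least $\rho_s/2>t/48$. To finish, discard the items that serve no site, multiply all sizes by 48, and round them up to powers of two. ■

### 3.3. Grouping the vertices of one level

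Assume now that each $y_v$ with $v\ne r$ is zero or one of $\frac12,\frac14,\dots$. Let $V_\eta=\{v:y_v=\eta\}$.

For an item $(W,\ell)$ of Lemma 3.3, its *anchor* $a_W$ is a vertex of largest $y$-value within distance $\ell$ of $W$. This value is the *level* of the item. We join $a_W$ to $W$, so from now on $a_W\in W$ and $c(W)\le2\ell$. We also add, for every vertex $w$, a trivial item $\{w\}$ of size 0, weight 1 and level $y_w$.

Fix $0<\eta\le\frac12$. For $v\in V_\eta$, let $\sigma(v)$ be the least radius within which the items of level greater than $\eta$ have weight at least $\eta/2$. The trivial item at $r$ gives $\sigma(v)\le d(r,v)$. Also $|\sigma(v)-\sigma(w)|\le d(v,w)$ on $V_\eta$.

Let $\mathcal C(v,t)$ be the set of items of level $\eta$ and size at least $t$ that come within distance $t$ of $v$. The items that Lemma 3.3 provides for $v$ and $t$ all have level at least $\eta$. Hence

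$$\nu(\mathcal C(v,t))\ge\eta/2\qquad\text{for }1\le t<\sigma(v).\tag{3}$$

Let $P_\eta$ be the sum of $\nu\ell$ over the items of level $\eta$. Each item has just one level, so $\sum_\eta P_\eta\le\beta\,c\cdot x$.

**Lemma 3.4** *In polynomial time we can find vertex-disjoint networks $F_j$ covering $V_\eta$, and vertices $v_j\in F_j\cap V_\eta$, such that $\sum_j\big(c(F_j)+\sigma(v_j)\big)\le456\,P_\eta/\eta$.*

Proof: We build a weighted family of networks. It contains each non-trivial item $(W,\ell)$ of level $\eta$, with weight $\nu_W$. If $2\ell<\sigma(a_W)$, it also contains an *extension* of $W$ for each $W'\in\mathcal C(a_W,2\ell)$. This extension consists of $W$ and a cheapest network joining $a_W$ to $W'$. It costs at most $4\ell$ and receives weight $\nu_W\nu_{W'}/\nu(\mathcal C(a_W,2\ell))$.

Let $z$ be the weighted sum of the incidence vectors of this family. Then $c\cdot z\le6P_\eta$, and the members that cross a cut $S$ have weight at most $z(\delta(S))/2$. We claim that for $v\in S\cap V_\eta$ with $\sigma(v)>0$,

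$$z(\delta(S))+\nu\big(\text{items of level $\eta$ inside $S$, of size}\ge\sigma(v)/9\big)\ge\eta/4.\tag{4}$$

For $t=1,2,4,\dots$, let $A_t$ be the set of items of level $\eta$ and size at least $t$ that meet $S$ and come within distance $5t$ of $v$. Positive distances are at least 2, so $\sigma(v)>1$ and the items of $\mathcal C(v,1)$ contain $v$. Thus $\nu(A_1)\ge\eta/2$.

Suppose $t<\sigma(v)/9$. The items of $A_t$ of size greater than $t$ belong to $A_{2t}$. If $W\in A_t$ has size exactly $t$, then $d(v,a_W)\le7t$, so $\sigma(a_W)>2t$ and $W$ has extensions. The items of $\mathcal C(a_W,2t)$ come within distance $9t$ of $v$. There are two possibilities.

- For some such $W$, at least half the weight of $\mathcal C(a_W,2t)$ meets $S$. Then $\nu(A_{2t})\ge\eta/4$ by (3).
- Otherwise every such $W$ has extensions of weight at least $\nu_W/2$ that cross $S$. Then $\nu(A_t)-\nu(A_{2t})$ is at most twice the weight of these extensions.

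Different values of $t$ use different extensions. So at the first $t\ge\sigma(v)/9$, the weight $\nu(A_t)$ is at least $\eta/4$ minus twice the weight of the extensions crossing $S$. The items of $A_t$ that are not inside $S$ cross $S$ themselves. This proves (4).

Call two vertices of $V_\eta$ equivalent if every cut between them has $z$-value at least $\eta/16$. Apply Claim 2.1 to $32z/\eta$ and the equivalent pairs. This gives a subgraph of cost at most $384P_\eta/\eta$. Let the $F_j$ be its 2-edge-connected components that meet $V_\eta$, single vertices included. Choose the $v_j$ arbitrarily; they are pairwise inequivalent.

Fix $\theta>0$, and suppose $m\ge1$ of the $v_j$ have $\sigma(v_j)\ge\theta$. Splitting $m-1$ times along cuts of value less than $\eta/16$, we partition $V$ into $m$ sets, each containing one of these vertices. The cut values of these sets total at most $m\eta/8$. Summing (4) over the sets shows that the items of level $\eta$ and size at least $\theta/9$ have weight at least $m\eta/8$. Integrating over $\theta$ gives $\sum_j\sigma(v_j)\le72P_\eta/\eta$. ■

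### 3.4. Contracting

Merging a vertex into one of higher level at least doubles its fractional profit. We use this gain to pay for the merge. Let $\alpha=1840\beta+4$.

**Theorem 3.5** *Let $G$ be 2-edge-connected with positive integer costs. Given a feasible $(x,y)$ and non-negative rational profits $p$, we can find in polynomial time a network $H\ni r$ with*

$$p(H)-c(H)/\alpha\ \ge\ p\cdot y-c\cdot x .$$

Proof: By Claim 2.1 applied to $2x$, the vertices with $y_v>\frac12$ lie in a rooted network $H_0$ of cost at most $4\,c\cdot x$. For these vertices, other than $r$, set $p_v=y_v=0$. Round the other positive $y_v$ up to powers of two. The vector $2x$ is feasible with the new $y$.

We now repeat the following step. Compute the items, and apply Lemma 3.4 at every level. For a network $F_j$ found at level $\eta$, define

$$\mathrm{gain}(F_j)=\tfrac12\,p(F_j\cap V_\eta)-\big(c(F_j)+\sigma(v_j)\big)/\alpha .$$

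Say that $F_j$ is *adjacent* to an item $W$ if $W$ has level greater than $\eta$ and comes within distance $\sigma(v_j)$ of $v_j$. We look for an item $W$ with

$$\sum_{F\text{ adjacent to }W}\mathrm{gain}(F)^+>c(W)/\alpha,\tag{5}$$

where the sum runs over all levels.

Suppose one exists. Join its adjacent networks of positive gain to it, obtaining a network $N$ with at least two vertices. Let $U$ be the union of their sets $F\cap V_\eta$. These sets are disjoint, so (5) gives $c(N)/\alpha\le p(U)/2$. Let $Y$ be the largest $y$-value in $N$. Every vertex of $U$ has $y$-value at most $Y/2$.

Contract $N$ to a vertex with $y$-value $Y$ and profit $p(N)-c(N)/\alpha\ge0$. It becomes the root if $r\in N$. Feasibility is preserved, and the fractional cost does not increase. Nor does $p\cdot y$ decrease, because

$$Y\big(p(N)-c(N)/\alpha\big)\ge Y\big(p(N)-p(U)/2\big)\ge\sum_{v\in N}p_vy_v .$$

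After fewer than $|V|$ contractions, (5) fails for every item. Multiply these failed inequalities by $\nu_W$ and add them. Each network of level $\eta$ is adjacent to items of weight at least $\eta/2$. Using Lemma 3.4 and $c(W)\le2\ell$, we get

$$\frac14\sum_{v\ne r}p_vy_v\le\frac{228+2}{\alpha}\sum\nu\ell\le\frac{460\beta}{\alpha}\,c\cdot x,$$

where $c\cdot x$ is the original fractional cost. So the root holds all of $p\cdot y$ except at most $1840\beta\,c\cdot x/\alpha$.

Expanding the root gives a network $H_1$, and the final profit of the root is the profit of $H_1$ minus $c(H_1)/\alpha$. The network $H_0$ collects the profits that we set to zero. Hence $H=H_0\cup H_1$ is as required. ■

## 4. An Algorithm That Meets the Quota

We combine a network that is too small with a segment of one that is too large. This follows the 5-approximation of [7], in the Lagrangian form given in [6]. Let $K_0=10\alpha+2$.

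**Theorem 4.1** *The rooted quota problem has a polynomial-time $K_0$-approximation algorithm.*

Proof: We may assume that costs are positive. Otherwise replace $c_e$ by $Mc_e+1$ for an integer $M>K_0|E|$; by integrality the guarantee carries over. We may also assume $p_r<Q$. Guess $D$, delete the farther vertices, and solve the linear program of Section 2.

Theorem 3.5 with profits $\lambda p$ gives a rooted network $H$ with

$$c(H)\le\alpha\big(c\cdot x+\lambda(p(H)-Q)\big).$$

For $\lambda=0$ we take $H=\{r\}$. For $\lambda=2\,c\cdot x$ the inequality forces $p(H)\ge Q$. Bisection therefore finds two values of $\lambda$, at most $c\cdot x/p(V)$ apart, whose networks $H_1,H_2$ have profits $Q_1<Q\le Q_2$. With $\theta=(Q-Q_1)/(Q_2-Q_1)$, the two inequalities give

$$(1-\theta)\,c(H_1)+\theta\,c(H_2)\le2\alpha\,c\cdot x .$$

If $\theta\ge\frac12$, we return $H_2$.

Otherwise take a tour of $H_2$. The vertices of $H_2$ outside $H_1$ have profit at least $Q_2-Q_1$. Arrange them on a circle in order of first visit, giving $v$ an interval of length $p_v$. Place each edge traversal of the tour at the corresponding point between intervals. A random arc of length $Q-Q_1$ contains each such point with probability at most $\theta$.

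So some segment of the tour has new profit at least $Q-Q_1$ and cost at most $5\theta\,c(H_2)$. If its ends are $a$ and $b$, we add it to $H_1\cup N(r,a)\cup N(r,b)$. The result is a network that meets the quota, and it costs at most $10\alpha\,c\cdot x+2D$. ■

## 5. An Algorithm That Meets the Budget

Theorem 4.1 multiplies the entire cost by a constant, and giving up profit does not undo this. For instance, a circuit contains no smaller network on more than one vertex. We therefore separate the edges that must be bought at their exact cost from those that we can afford to approximate.

### 5.1. Paying once for the farthest vertex

Fix $r$ and $t$, and let $D=d(r,t)$. By minimum cost flow duality, we can compute heights $\phi:V\to[0,\Phi]$ with $\phi(r)=0$, $\phi(t)=\Phi$ and

$$D=2\Phi-\sum_{e\in E}(\phi_e-c_e)^+,$$

where $\phi_e$ is the difference in height between the ends of $e$. (Truncating an optimal dual solution to the interval between $\phi(r)$ and $\phi(t)$ keeps it optimal.) Add an artificial lowest vertex joined to $r$ by two edges of cost zero, and likewise an artificial highest vertex joined to $t$.

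A *gap* is an open interval between consecutive heights. A *gate* is a gap together with two edges that span it. The artificial edges form the *first* and *last* gates. The gates *of* a network $H\ni r,t$ are these two, and those formed at the gaps spanned by exactly two edges of $H$.

**Lemma 5.1** *The edges of $H$ that belong to none of its gates cost at most $3(c(H)-D)$.*

Proof: Let $n(\tau)$ be the number of edges of $H$ spanning height $\tau$. It is at least 2 in every gap within $[0,\Phi]$. Since $\sum_{e\in H}\phi_e=\int_0^\Phi n(\tau)\,d\tau$, the formula for $D$ gives

$$c(H)-D\ \ge\ \int_0^\Phi(n(\tau)-2)\,d\tau+\sum_{e\in H}(c_e-\phi_e)^+ .$$

The edges in question span only gaps where $n\ge3$, and there $n\le3(n-2)$. Now use $c_e\le\phi_e+(c_e-\phi_e)^+$. ■

Two gates $\gamma<\gamma'$ are *compatible* if each of their edges that spans both gaps belongs to both gates. Any two gates of a network are compatible. The *slab* between compatible gates is the set of vertices whose heights lie between the two gaps. Its *ports* are the ends of gate edges that lie in it.

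Let $G(\gamma,\gamma')$ consist of the subgraph induced by the slab and the edges of the two gates. The ends of these edges below the slab are merged into one vertex, and those above it into another. A *passage* from $\gamma$ to $\gamma'$ is a network of $G(\gamma,\gamma')$ containing both merged vertices. It necessarily contains all edges of the two gates. We leave these edges out of its cost, and count only vertices of the slab in its profit.

Passages from $\gamma$ to $\gamma'$ and from $\gamma'$ to $\gamma''$ can be glued along $\gamma'$, and the result is a passage from $\gamma$ to $\gamma''$. Indeed, deleting a vertex of degree two leaves a network connected. So a circuit through $\gamma'$ on one side can be completed on the other. A passage from the first gate to the last, without its artificial vertices, is a network of $G$ containing $r$ and $t$.

Let $K=3K_0+1$. The dynamic program below is modelled on the one for paths in [2].

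**Theorem 5.2** *Let $\mathrm{OPT}$ be the least cost of a network that contains $r$ and $t$ and has profit at least $Q$. In time polynomial in the input size and $Q$, we can find such a network of cost at most*

$$d(r,t)+K\big(\mathrm{OPT}-d(r,t)\big).$$

Proof: For each compatible pair of gates and each $q\le Q$, we try to build a passage of profit at least $q$. Start with a cheapest passage, which is a minimum cost flow and contains all the ports. In the subgraph induced by the slab, contract the ports to a root that carries their profit. Add the network that Theorem 4.1 finds there for quota $q$. If there are no ports, we allow only $q=0$.

A dynamic program, indexed by the current gate and the profit so far (capped at $Q$), finds the cheapest way of gluing these passages from the first gate to the last with profit at least $Q$. A gate edge is charged at the first gate containing it. By compatibility, the gates of the sequence that contain it are consecutive.

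Consider the sequence of gates of an optimum network $H$. Suppose $H$ has cost $w$ and profit $q$ inside the slab between two consecutive gates. Then the cheapest passage costs at most $w$. Contracting the ports turns this part of $H$ into a rooted network, so the call to Theorem 4.1 with quota $\min(q,Q)$ adds at most $K_0w$. By Lemma 5.1, the numbers $w$ total at most $3(\mathrm{OPT}-D)$. So this sequence costs at most $\mathrm{OPT}+3K_0(\mathrm{OPT}-D)$. ■

### 5.2. Picking a suitable part

**Theorem 5.3** *For non-negative edge costs and vertex profits, the budget problem, rooted or unrooted, has a deterministic polynomial-time constant-factor approximation algorithm. The network returned costs at most $B$.*

Proof: Delete the vertices at distance more than $B$ from $r$. The optimum is then at least the largest remaining profit $p_{\max}$, which we may assume is positive. Replace each $p_v$ by $\lfloor2|V|p_v/p_{\max}\rfloor$. This loses a factor of at most 2 and lets us try every quota.

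Let $H$ be an optimum network for the new profits, and let $P$ be its profit. Guess its farthest vertex $t$ from $r$, and put $D=d(r,t)$ and $\Delta=B-D$. Compute the heights for $r$ and $t$, and consider the slabs between consecutive gates of $H$. In each of the two cases below we construct a solution from polynomially many guesses. The algorithm tries all guesses and returns the most profitable network that is within the budget.

**Case 1: $H$ has profit at most $P/(2K)$ in every slab.** We use the exchange argument of [1]. Group consecutive slabs greedily into $K$ portions, each holding profit at least $P/(2K)$. In portion $j$, the network $H$ forms a passage of some cost $w_j$. Let $d_j$ be the cost of a cheapest passage there, and let $i$ minimize $w_i-d_i$.

Apply Theorem 5.2 to the graph of portion $i$, with its two merged vertices prescribed and its gate edges free. We obtain a passage of profit at least $P/(2K)$ and cost at most

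$$d_i+K(w_i-d_i)\ \le\ d_i+\sum_j(w_j-d_j).$$

Gluing it to cheapest passages in the other portions gives a rooted network of cost at most $c(H)\le B$. It suffices to guess the two gates of portion $i$. Cheapest passages below and above them cost no more than the glued ones.

**Case 2: $H$ has profit more than $P/(2K)$ in some slab.** By Lemma 5.1, the edges of $H$ inside this slab cost at most $3\Delta$. At most four edges of $H$ leave the slab. So a tour of $H$ meets it in at most ten walks, of total cost at most $15\Delta$.

Put $\epsilon=\Delta/(K_0+1)$. Cut these walks greedily into walks of cost at most $\epsilon$, omitting each edge that would exceed this bound. We get at most $15K_0+25$ walks, and they cover the same vertices. One of them, $z_0,\dots,z_m$, has profit at least $P/(2K(15K_0+25))$.

The networks $N_1=N(r,z_0)$ and $N_2=N(r,z_m)$ each cost at most $D$, but we may not be able to afford both. Let $i$ be the last index with $z_i\in N_1$, and let $j\ge i$ be the first index with $z_j\in N_2$. The walk $z_0,\dots,z_i$ has both ends in $N_1$, and the walk $z_j,\dots,z_m$ has both ends in $N_2$.

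If $j\ge i+2$, we also need a network for the middle walk $z_i,\dots,z_j$. This walk uses no edge of $N_1\cup N_2$. There is a flow of value two from $r$ to $z_i$ in $N_1$, and one from $r$ to $z_j$ in $N_2$, both with unit capacities. Their average sends one unit to each of $z_i$ and $z_j$, respects unit capacities, and costs at most $D$. By flow integrality we can compute edge-disjoint paths from $r$ to $z_i$ and to $z_j$, within $N_1\cup N_2$, of total cost at most $D$. Close them with a shortest path from $z_i$ to $z_j$ that avoids the edges of $N_1\cup N_2$. This gives a rooted network $N_3$ of cost at most $D+\epsilon$ that contains both ends of the middle walk.

The three networks are determined by $z_0,z_i,z_j$ and $z_m$, which we guess. One of the walks holds at least a third of the profit; let $N$ be its network. Since the walk is one-way, it forms a rooted network of cost at most $\epsilon$ in $G/N$, where the root carries the profit of $N$. Theorem 4.1 finds one with as much profit at cost at most $K_0\epsilon$. Together with $N$, it costs at most $D+(K_0+1)\epsilon=B$.

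Taking the rounding of profits into account, the approximation factor is at most $12K(15K_0+25)$. ■

## 6. An example with three paths

The lower bounds of Section 2 do not give a constant guarantee for higher connectivity. Suppose that a vertex counts only if it has three edge-disjoint paths to the root.

Take a complete binary tree of depth $2k$ whose edges cost zero. Join its top to $r$ by an edge of cost zero, and each leaf to $r$ by an edge of cost one. The internal vertices of the tree have profit one, all others have profit zero, and the quota is $k$. An internal vertex counts only if a leaf edge is bought in each of its two subtrees. Buying $m\ge1$ leaf edges achieves this for $m-1$ vertices, so the optimum is $k+1$.

Each internal vertex has three edge-disjoint paths to $r$ of total cost 2, so the first lower bound is 2. For the second, let $x$ be the average of the circuits that go from $r$ to the top, down to a leaf and back to $r$. Let $y_v=2^{-i-1}$ at an internal vertex of depth $i$. Such a vertex can send $y_v$ upward and spread $y_v$ evenly over each of its subtrees. This is a flow of value $3y_v$ to $r$ that puts at most $\min(x_e,y_v)$ on every edge $e$. The fractional solution has profit $k$ and cost 1.

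The optimum thus exceeds both bounds by a factor of at least $(k+1)/2=\Omega(\log n)$.
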